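\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[right=1.2in,left=1.2in,top=.8in,bottom=.8in]{geometry}
\usepackage[explicit]{titlesec}
\titleformat{\section}{\normalfont\large\bf}{\thesection}{1em}{#1.}
\titleformat{\subsection}[runin]{\normalfont\normalsize\bf}{\thesubsection}{1em}{#1.}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\it}{\thesubsubsection}{1em}{#1.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ave}{\operatorname{ave}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{\vspace{-10mm}{\bf\large EXPONENTIAL LOWER BOUNDS FOR THE EM ALGORITHM\\ IN LINKED FACTOR ANALYSIS}}
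\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
\footnotesize
Linked Factor Analysis (LINFA) fits a Gaussian factor model to $K$ data sets recorded on overlapping sets of variables. Its maximum likelihood estimator is computed by an Expectation-Maximization (EM) algorithm, whose interior limits are known to be stationary points. We show that this guarantee cannot be strengthened to a polynomial bound on the number of iterations. For every large $K$, we construct a uniformly well-conditioned two-factor model on a chain of $K$ sets of six variables. Given polynomially many samples from this model, two things happen with high probability. The maximum likelihood estimator is accurate. Yet EM, run from its default spectral start, spends $e^{cK}$ iterations reporting a correlation below $-0.9$ for two variables whose true correlation exceeds $0.9$. We also determine the worst-case number of iterations that EM needs to reach gradient norm $\epsilon$. Over uniformly well-conditioned problems with bounded initial likelihood gap and initial error variances at least $\epsilon^2$, it is $\exp(\Theta(\epsilon^{-2}))$, whereas gradient descent needs $O(\epsilon^{-2})$. A floor on the error variances restores a polynomial bound on the time to approximate stationarity.
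\end{abstract}

\section{Introduction}
Factor models describe the dependence among many variables through a few latent ones. In the centered Gaussian model, each observation is
\begin{equation}
X=\Lambda Z+\varepsilon,\qquad Z\sim N(0,I_q),\quad \varepsilon\sim N(0,\Psi),
\end{equation}
where $Z$ and $\varepsilon$ are independent, $\Lambda\in\mathbb R^{d\times q}$ contains the loadings, and $\Psi=\diag(\psi_1,\ldots,\psi_d)$ contains the error variances, or \emph{uniquenesses}. The covariance matrix of $X$ is $\Sigma=\Lambda\Lambda^\top+\Psi$.

\citet{vinci} introduced \emph{Linked Factor Analysis} (LINFA) for experiments that record only one subset of the variables at a time, so that many pairs are never seen together. To compute the maximum likelihood estimator (MLE), he extended the EM algorithm for factor analysis \citep{dlr,rubin} and supplied spectral start values. His Theorem~3.3 shows that a limit of the iterates with positive uniquenesses satisfies the likelihood equations. Each iteration is cheap, but the theorem does not bound their number. In this paper, we determine how good such a bound can be.

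There are reasons to hope for a polynomial bound. For complete data and one factor, with true and initial correlations between the variables and the factor bounded away from $0$ and $1$, \citet{dagan} prove that a version of EM approaches the truth in polynomially many iterations. For exponential families, \citet{kunstner} prove an $O(1/t)$ rate of convergence to stationarity, measured by the Kullback--Leibler divergence between successive iterates.

Several forms of slow convergence are also known. \citet{bentler} observed slow convergence in factor analysis, and \citet{petersen} showed that the EM update of a loading matrix freezes when the noise variance is small. \citet{dwivedi} prove sublinear rates in singular mixture models. For widely separated Gaussian mixtures, the linearized EM dynamics can leave a saddle point exponentially slowly \citep{mixtures}. \citet{chen} show that Bregman proximal methods can stall for any prescribed time near non-stationary boundary points, even from an interior start. Exponential lower bounds are known for $k$-means \citep{vattani} and for gradient descent near saddle points \citep{du}. To our knowledge, none of this work gives a superpolynomial lower bound for a well-conditioned, correctly specified factor model fitted from a standard start, or matching bounds on the complexity of EM for such likelihoods.

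We proceed as follows. In Section~\ref{sec:model}, we recall LINFA and its EM algorithm. In Section~\ref{sec:serial}, we describe a serial design with $K$ data sets and a family of \emph{twisted} fits. In Section~\ref{sec:main}, we state our main result: for a well-conditioned two-factor model on this design, with polynomially many samples, EM from the default start stays far from the MLE for $e^{cK}$ iterations with high probability. In Section~\ref{sec:worst}, we show that, under uniform conditioning assumptions, the worst-case number of iterations needed to reach gradient norm $\epsilon$ is $\exp(\Theta(\epsilon^{-2}))$. In Section~\ref{sec:concl}, we discuss the scope of the results.

\section{The Linked Factor Analysis Model}\label{sec:model}

\subsection{Framework}
Let $V_1,\ldots,V_K$ cover $\{1,\ldots,d\}$. Data set $k$ consists of $n_k$ independent observations of the variables in $V_k$, and $S_k\succ0$ is their second moment matrix. Write $\theta=(\Lambda,\Psi)$, let $\lambda_i^\top$ be row $i$ of $\Lambda$, and let $\Lambda_k,\Psi_k,\Sigma_k$ be the restrictions of $\Lambda,\Psi,\Sigma$ to $V_k$. With $w_k=n_k/\min_l n_l$, the MLE minimizes
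\begin{equation}\label{eq:F}
F(\theta)=\sum_{k=1}^K w_k\left\{\log\det\Sigma_k+\tr(\Sigma_k^{-1}S_k)\right\}.
\end{equation}
We allow $\psi_i=0$, known as a Heywood case, and set $F=\infty$ if some $\Sigma_k$ is singular. The sublevel sets of $F$ are then compact, so $F$ attains its minimum $F_{\min}$.

We write $\nabla F$ for the gradient with respect to $(\Lambda,\sqrt{\psi_1},\ldots,\sqrt{\psi_d})$. In these coordinates the gradient vanishes at every local minimizer, including Heywood cases. Norms are Euclidean for vectors and gradients, and spectral for matrices. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Expectation-Maximization algorithm}
Given $\theta$ with $\Psi\succ0$, the E-step computes
\begin{equation}\label{eq:E}
\Gamma_k=\Sigma_k^{-1}\Lambda_k,\qquad H_k=I_q-\Gamma_k^\top\Lambda_k .
\end{equation}
Let $\E_k$ denote expectation when $x\sim N(0,S_k)$ and $z\mid x\sim N(\Gamma_k^\top x,H_k)$. Let $\ave_i$ denote the $w_k$-weighted average over the data sets that contain variable $i$. The M-step regresses each variable on the factors:
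\begin{equation}\label{eq:M}
\lambda_i^+=\arg\min_\lambda\ \ave_i\E_k(x_i-\lambda^\top z)^2,\qquad
\psi_i^+=\min_\lambda\ \ave_i\E_k(x_i-\lambda^\top z)^2 .
\end{equation}
These are the updates in Algorithm~2 of \citet{vinci}. His Group Vertex Tessellation lowers the cost of an iteration without changing the iterates $\theta_0,\theta_1,\ldots$.

The \emph{default start} \citep[Appendix~C]{vinci} replaces each missing value by the observed mean of its variable and forms the sample covariance matrix $\tilde\Sigma$ of the filled data. The initial uniquenesses are the diagonal entries of $\tilde\Sigma$. Up to a rotation, the initial loadings are the $q$ leading eigenvectors of $\tilde\Sigma$, scaled by the square roots of their eigenvalues.

\section{Complexity of Maximum Likelihood Estimation by EM}

\subsection{Serial design}\label{sec:serial}
Our examples have $q=2$, $d=4K+2$, equal sample sizes, and
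\begin{equation}
V_k=\{4k-3,\ldots,4k+2\},\qquad k=1,\ldots,K.
\end{equation}
Consecutive sets share two variables, so this \emph{serial design} is $2$-linked in the sense of \citet{vinci}. For $j=0,\ldots,2K$, call $\{2j+1,2j+2\}$ \emph{pair} $j$, and let $L_j$ and $D_j$ be its $2\times2$ blocks of $\Lambda$ and $\Psi$. Data set $k$ contains the \emph{private pair} $2k-1$ and the two \emph{anchor pairs} $2k-2$ and $2k$.

Let $R(\phi)$ be the counterclockwise rotation of the plane by $\phi$, and put $a=-\pi/8$. For small $b\ge0$, put $\beta=1/(4(1-b))$ and consider the model with unit variances and
\begin{equation}\label{eq:standard}
L_j=\sqrt{1-b}\,R(ja)\quad(j\text{ odd}),\qquad L_j=\sqrt\beta\,R(ja)\quad(j\text{ even}).
\end{equation}
Its private uniquenesses equal $b$. Every data set has covariance matrix
\begin{equation}
S(b)=Q\,(s_b\otimes I_2)\,Q^\top,\qquad
s_b=\begin{pmatrix}1&1/2&\beta\\ 1/2&1&1/2\\ \beta&1/2&1\end{pmatrix},
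\end{equation}
where $Q=\diag(R(-a),I_2,R(a))$. This matrix is also positive definite for small $b<0$.

To describe a fit with $\det L_j>0$, we use the polar decomposition
\begin{equation}
L_j=P_j\,R(ja+\phi_j),\qquad P_j=P_j^\top\succ0 .
\end{equation}
Let $y_k\in\mathbb R^{17}$ list the three matrices $P_j$, the three matrices $D_j$, and the two \emph{increments} $\phi_{2k-1}-\phi_{2k-2}$ and $\phi_{2k}-\phi_{2k-1}$ of data set $k$. Increments are taken in $(-\pi,\pi]$. Then $\Sigma_k=\Sigma(y_k)$ for one smooth function $\Sigma(\cdot)$. When $S_k=S(b)$, the $k$th term of $F$ is
\[
f_b(y_k)=\log\det\Sigma(y_k)+\tr\{\Sigma(y_k)^{-1}S(b)\}.
\]

\begin{definition}[\sc Twisted fit]
For small $\omega\ge0$, let $\gamma=\frac12\cos\omega$. The twisted fit $y^\omega$ has both increments equal to $\omega$, has $(P,D)=(I,0)$ on the private pair, and has $(P,D)=(\gamma I,(1-\gamma^2)I)$ on the anchor pairs.
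\end{definition}

Note that $\Sigma(y^0)=S(0)$. A small twist barely changes any observed covariance. However, it accumulates along the chain and reverses the correlations between pairs at distance $\pi/\omega$.

\subsection{Lower bound from the default start}\label{sec:main}
Our main result concerns a correctly specified model whose MLE is accurate and is not a Heywood case.

\begin{theorem}[\sc Exponential time from the default start]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For every $K\ge C$, there is a two-factor model $\theta^*$ on the serial design whose uniquenesses and singular values of the blocks $L_j^*$ all lie in $[c,C]$, and for which the following holds. If $K$ independent data sets of equal size $n_1\ge K^C$ are drawn from $\theta^*$ and two factors are fitted, then with probability at least $1-1/K$:
\begin{enumerate}
\item[(i)] Every MLE has $\hat\Psi\succ0$ and $\max_{i,i'}|\hat\Sigma_{ii'}-\Sigma^*_{ii'}|\le1/K$.
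\item[(ii)] For all $C\le t\le e^{cK}$, the EM iterate $\theta_t$ from the default start satisfies:
\begin{enumerate}
\item[(a)] $F(\theta_t)\ge F_{\min}+cK$;
\item[(b)] two fixed variables with true correlation above $0.9$ have fitted correlation below $-0.9$;
\item[(c)] $\sum_i\|\lambda_i\|\,\|\partial F/\partial\lambda_i\|\ge c$.
\end{enumerate}
\end{enumerate}
\end{theorem}

By part (c), a scale-free measure of the gradient stays bounded away from zero throughout the delay. The failure is therefore different from convergence to a spurious stationary point. It also escapes a stopping rule based on successive likelihood values.

\begin{corollary}[\sc Premature stopping]\label{cor:stop}
On the event in Theorem~\ref{thm:main}, suppose that EM is stopped at the first $t$ with $F(\theta_{t-1})-F(\theta_t)\le{\rm tol}$, where ${\rm tol}\ge e^{-cK/2}$. For large $K$, the output satisfies $F(\theta_t)\ge F_{\min}+cK$.
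\end{corollary}

The model is \eqref{eq:standard} with a small fixed $b>0$, with the private variables expressed in suitable units and the two outermost private pairs modified. EM is equivariant under changes of units, but the default start is not, and we choose the units so that the start is twisted by some $\omega$ with $\tan^2\omega>b$. As long as the twist is present, the likelihood pushes the private uniquenesses to zero, and EM shrinks them at rate $1/t$. The step that EM takes in a loading is proportional to the corresponding uniqueness. The twist can be undone only from the two ends of the chain, and in $t$ iterations their influence travels a distance of only $O(\log t)$. The proofs are in Appendix~\ref{app:main}.

\subsection{Worst-case complexity}\label{sec:worst}
We now allow any design, any number of factors, and any data, and we count the iterations needed to reach $\|\nabla F\|\le\epsilon$.

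\subsubsection{Assumptions}
Let $\Delta=F(\theta_0)-F_{\min}$, and let $\underline\psi>0$ be the smallest uniqueness in $\theta_0$. For $M\ge1$, consider:
\begin{enumerate}
\item[] \textbf{R1}: $\sum_{k:\,i\in V_k}w_k\le M$ for every variable $i$.
\item[] \textbf{R2}: All $S_k$, and all $\Sigma_k$ on the set $\{F\le F(\theta_0)\}$, have eigenvalues in $[1/M,M]$.
\end{enumerate}
Every problem with $S_k\succ0$ satisfies R1--R2 for some $M$. Fixing $M$ gives a class of uniformly well-conditioned problems of unrestricted dimension.

\subsubsection{Matching bounds}
The next two theorems determine the complexity of EM on this class.

\begin{theorem}[\sc Upper bound]\label{thm:upper}
Under R1--R2, there is a constant $C$ depending only on $M$ such that, for all $T\ge1$,
\begin{equation}
\min_{t<T}\|\nabla F(\theta_t)\|^2\le\frac{C\Delta}{\log(1+\underline\psi T)} .
\end{equation}
Hence EM reaches $\|\nabla F\|\le\epsilon$ within $\underline\psi^{-1}\exp(C\Delta/\epsilon^2)$ iterations.
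\end{theorem}

\begin{theorem}[\sc Lower bound]\label{thm:lower}
There are absolute constants $M,c>0$ with the following property. For every sufficiently small $\epsilon>0$, there are data on a serial design with $K=O(1/\epsilon)$ and a two-factor start that satisfy R1--R2, $\Delta\le1$ and $\underline\psi\ge\epsilon^2$, and for which
\begin{equation}
\|\nabla F(\theta_t)\|>\epsilon\qquad\text{for all }t\le\exp(c/\epsilon^2).
\end{equation}
\end{theorem}

Thus, for a fixed large $M$, the worst case over problems with $\Delta\le1$ and $\underline\psi\ge\epsilon^2$ is $\exp(\Theta(\epsilon^{-2}))$. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:lower} uses a chosen start and data whose MLE is a Heywood case. The exponential cost is due to the algorithm, as the next theorem shows.

\begin{theorem}[\sc Polynomial alternatives]\label{thm:poly}
Under R1--R2, the following hold with constants depending only on $M$.
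\begin{enumerate}
\item[(i)] Gradient descent with step size $c$ reaches $\|\nabla F\|\le\epsilon$ within $C\Delta/\epsilon^2$ iterations.
\item[(ii)] Let $\psi_{\rm fl}=\min\{\underline\psi,c\epsilon^2/d\}$. If each M-step replaces $\psi_i^+$ by $\max\{\psi_i^+,\psi_{\rm fl}\}$, then EM reaches $\|\nabla F\|\le\epsilon$ within $C\Delta/(\psi_{\rm fl}\,\epsilon^2)$ iterations.
\end{enumerate}
\end{theorem}

The asymptotic theory of \citet{vinci} assumes a lower bound on the uniquenesses, but his algorithm does not enforce one. Theorem~\ref{thm:main} shows that it is not enough for the truth and the MLE to satisfy such a bound. Theorems~\ref{thm:upper}--\ref{thm:poly} are proved in Appendix~\ref{app:worst}.

\section{Conclusions}\label{sec:concl}
On well-conditioned problems, the stationarity guarantee for the LINFA EM algorithm can be made quantitative, but the best possible bound is exponential in $\epsilon^{-2}$. An exponential delay in $K$ occurs even with a correct model, a linked design, abundant data, and the default start. A floor on the uniquenesses gives approximate stationarity in polynomial time, although we do not claim that it gives the MLE.

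The examples are constructed, and the constants in Theorem~\ref{thm:main} are not explicit, so we make no claim about typical problems of moderate size. We also do not identify the eventual limit of EM in that theorem. Whether similar bounds hold for one factor, for random starts, or for parameter-expanded EM remains open.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Proofs of Main Results}
The proofs use the lemmas in Appendices~\ref{app:lemmas} and~\ref{app:start}, together with the following conventions.

A \emph{run} is a sequence of EM iterates. By \eqref{eq:E}--\eqref{eq:M}, EM commutes with rescaling the variables and with $\Lambda\mapsto\Lambda O$ for orthogonal $O$. On the serial design, the update of pair $j$ involves only pairs $j-2,\ldots,j+2$. Runs are therefore also defined on the \emph{infinite design}, where $j,k\in\mathbb Z$.

Put $\kappa=a+\omega$. Suppose that $\omega=\pi/p$, where $p$ is a multiple of $16$, so that $R(pa)=R(2p\kappa)=I$. Data and parameters on the infinite design are \emph{$m$-periodic} if
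\[
S_{k+m}=S_k,\qquad D_{j+2m}=D_j,\qquad L_{j+2m}=L_jR(2m\kappa).
\]
EM preserves this property. An $m$-periodic run repeats exactly after $pm$ data sets, so it is a run of LINFA on a finite cyclic design. In particular, Lemma~\ref{lem:step} applies to it, with $F$ and $\|\nabla F\|^2$ summed over one period.

A run on the infinite design is \emph{$\Omega$-frozen from $t_0$} if, for all $t\ge t_0$, all $k$, and all private variables $i$,
\[
\|y_k(t)-y^0\|\le1/20,\qquad \Omega^{-1}\le t\,\psi_i(t)\le\Omega .
\]

\subsection{Lower bound from the default start}\label{app:main}
We compare the actual run with three runs on the infinite design.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the model of Lemma~\ref{lem:start} with $\omega=\pi/p$ and $b=\omega^2/2$. The constant $p$ is chosen in Step~1. Since $b<\tan^2\omega$, the numbers $g_1,g_2$ in Lemma~\ref{lem:geom} are positive.

Let $\xi=K^{-C_2}$, where the constant $C_2\ge4$ is chosen in Step~3. Let $\mathcal G$ be the event that every data set has a sample mean of norm at most $\xi$ and satisfies $\|S_k-\Sigma_k^*\|\le\xi$. Chebyshev's inequality gives $P(\mathcal G^c)\le CK/(n_1\xi^2)\le1/K$ when $n_1\ge K^{2C_2+3}$ and $K$ is large. We work on $\mathcal G$.

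\medskip\noindent\emph{Proof of (i).}
The $k$th term of $F$ is at least $\log\det S_k+6$; call the difference its \emph{excess}. The excess equals $\sum_l(\mu_l-1-\log\mu_l)$, where the $\mu_l$ are the eigenvalues of $\Sigma_k^{-1}S_k$. The total excess at $\theta^*$ is $O(K\xi^2)$. Hence every MLE satisfies $\|\hat\Sigma_k-\Sigma^*_k\|=O(\sqrt K\xi)$ for all $k$.

By identity \eqref{eq:AR}, the matrices $\hat L_j\hat L_j^\top$ and $\hat D_j$ are within $O(\sqrt K\xi)$ of their true values. In particular $\hat\Psi\succ0$. Write $\hat L_j=L_j^*\Phi_j$. Then $\Phi_j\Phi_j^\top$ and $\Phi_j\Phi_{j+1}^\top$ both equal $I+O(\sqrt K\xi)$, so $\Phi_{j+1}-\Phi_j=O(\sqrt K\xi)$. Therefore $\Phi_j\Phi_{j'}^\top=I+O(K^{3/2}\xi)$ for all $j,j'$, which proves (i).

\medskip\noindent\emph{Proof of (ii).}
The claims are invariant under rescaling the variables and under orthogonal transformations of the factors. We may therefore use the standardized variables and the start \eqref{eq:start} of Lemma~\ref{lem:start}. Then $\|S_k-S(b)\|=O(\xi)$ for $1<k<K$.

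Let $\bar\Lambda$ and $\bar\Psi$ be $K$ times the initial values of $\Lambda$ and $\Psi$. By the Woodbury identity, the first E-step gives
\[
H_k=(I+K^{-1}\bar\Lambda_k^\top\bar\Psi_k^{-1}\bar\Lambda_k)^{-1},\qquad
\Gamma_k=\bar\Psi_k^{-1}\bar\Lambda_kH_k .
\]
So $\theta_1$ is a smooth function of $\bar\Lambda$, $\bar\Psi$, $K^{-1}$ and the data. This remains true at $K^{-1}=0$, where $\theta_1$ still has positive uniquenesses.

\medskip\noindent\emph{Step 1: the limit $K=\infty$.}
Run I takes place on the infinite design with data $S(b)$. Its first iterate is obtained from \eqref{eq:start} with no error terms, with $A_K=I$, and with $K^{-1}=0$. It is $1$-periodic, and each $y_k(t)$ is continuous in $(\omega,b)$.

At $\omega=b=0$, the first iterate has the form required by Lemma~\ref{lem:untwisted}, so $y_k(t)\to y^0$. By continuity at a fixed large time, for every large $p$, run I meets the hypothesis of Lemma~\ref{lem:trap} with $m=1$. Fix such a $p$. That lemma gives $y_k(t)\to y^\omega$ in run I. From now on, $p,\omega,b,g_1,g_2$ are absolute constants.

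Fix $\delta>0$ with $p\delta$ small, and so small that $\|y_k-y^\omega\|\le3\delta$ and $\|S_k-S(b)\|\le\delta$ imply:
\begin{enumerate}
\item[(P1)] $\|y_k-y^0\|\le1/20$;
\item[(P2)] the $k$th term of $F$ has derivative at least $g_1/2$ in each private uniqueness, and at least $g_2/2$ in each increment;
\item[(P3)] the excess of this term is at least a positive constant.
\end{enumerate}
This is possible by Lemma~\ref{lem:geom}(ii), and because $\Sigma(y^\omega)\ne S(b)$ by \eqref{eq:resid}. When these conditions hold for all $k$, Lemma~\ref{lem:step}(i) gives, for every private $i$ and an absolute constant $M$,
\begin{equation}\label{eq:drift}
g_1/2\le1/\psi_i^+-1/\psi_i\le M .
\end{equation}

\medskip\noindent\emph{Step 2: finite $K$ without sampling error.}
Run II is defined like run I, but with the actual values of $A_K$ and $K^{-1}$. It is $p$-periodic. At each fixed $t\ge1$, it converges to run I as $K\to\infty$. Hence there is a constant $t_1$ such that, for large $K$, Lemma~\ref{lem:trap} with $m=p$ gives
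\begin{equation}\label{eq:runII}
\|y_k(t)-y^\omega\|\le\min\{\delta,Ct^{-c}\}\qquad\text{in run II, for all }t\ge t_1 .
\end{equation}
Put $\Omega=\max\{8/g_1,4M\}$, and let $t_*,C_*$ be the constants of Lemma~\ref{lem:local} for this $\Omega$. By \eqref{eq:drift}, run II is $(\Omega/2)$-frozen from some constant time $t_2\ge\max\{t_*,t_1\}$.

\medskip\noindent\emph{Step 3: sampling error on a cycle.}
Let $m\in[K/3,K/2]$ be a multiple of $p$, and let $j_0=2\lfloor K/4\rfloor$. The \emph{window} consists of the pairs $j_0,\ldots,j_0+2m-1$ and the $m$ data sets whose private pairs are among them. For large $K$, the ends of the chain do not affect the window during the first $t_2$ iterations. By smoothness, the actual run and run II differ there by $O(K^3\xi)$ at time $t_2$, both in $L_j$ and in $D_j^{-1}$.

Extend the actual data and the actual iterate $\theta_{t_2}$ from the window to the infinite design, $m$-periodically. Let run III be the run that continues from this point. Run II is also $m$-periodic, so at time $t_2$ the two differ by $O(K^3\xi)$ at every pair.

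Choose an integer $C_1\ge2$ such that the bound \eqref{eq:runII} is at most $K^{-2}$ at $t_3=K^{C_1}$. Then choose $C_2$ so large that $t_3^{C_*}K^3\xi=o(t_3^{-2})$. By Lemma~\ref{lem:local} on arbitrarily long intervals, the blocks $L_j,D_j$ of runs II and III differ by at most $t_3^{-2}$ for $t_2\le t\le t_3$. During this time, run III therefore has $\|y_k-y^\omega\|\le2\delta$, and $t\psi_i\in[\Omega^{-1},\Omega]$ for private $i$.

At time $t_3$, Lemma~\ref{lem:trap} applies to run III with $\rho=O(K^{-2})$. It gives $\|y_k-y^\omega\|=O(K^{-1/2})$ at all later times. Together with \eqref{eq:drift}, this shows that run III is $\Omega$-frozen from $t_2$ and satisfies $\|y_k-y^\omega\|\le2\delta$ for all $t\ge t_2$.

\medskip\noindent\emph{Step 4: the ends of the chain.}
Apply Lemma~\ref{lem:local} to run III and the actual run on the pairs $j_0+2,\ldots,j_0+2m-2$. Their data and their values at time $t_2$ agree exactly there, so we may take $\rho=0$. At pairs within distance $m/2$ of $j_0+m$, the bound of the lemma is at most $t^{C_*}2^{2-m/2}$. For a small constant $c$, this tends to zero uniformly over $t\le e^{cK}$.

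Thus, for $t_2\le t\le e^{cK}$, the actual run has $\|y_k-y^\omega\|\le3\delta$ on a fixed stretch of at least $K/7$ consecutive data sets. Claim (a) follows from (P3), because the total excess at $\theta^*$ is $o(1)$.

For (b), take private pairs $j$ and $j+p$ in the stretch. Their first variables have true correlation $1-b>0.9$, since $R(pa)=I$. In the fit, $\phi_{j+p}-\phi_j=\pi+O(p\delta)$, so their fitted correlation is $-1+O(p\delta)<-0.9$.

For (c), multiply all blocks $L_{j'}$ with $j'\ge j$ on the right by $R(s)$. This adds $s$ to one increment of one data set and leaves every other $\Sigma_k$ unchanged. By (P2), $dF/ds\ge g_2/2$ at $s=0$. On the other hand, $|dF/ds|\le\sum_i\|\lambda_i\|\|\partial F/\partial\lambda_i\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
On $\mathcal G$, the default start has $(c/K)I\preceq\Sigma_k\preceq CI$, so $F(\theta_0)-F_{\min}=O(K^2)$. The rule therefore stops within $O(K^2e^{cK/2})$ iterations, which is less than $e^{cK}$ for large $K$. The claim follows from (a), since $F(\theta_t)$ is nonincreasing.
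\end{proof}

\subsection{Worst-case complexity}\label{app:worst}
The two upper bounds use only Lemma~\ref{lem:step} and its proof.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
EM decreases $F$, so Lemma~\ref{lem:step} applies at every iterate. Part (i) gives $\psi_i(t)\ge(1/\underline\psi+Mt)^{-1}$, and hence
\begin{equation}\label{eq:harmonic}
\sum_{t<T}\min_i\psi_i(t)\ge M^{-1}\log(1+\underline\psi T).
\end{equation}
Summing part (ii) over $t<T$ gives $\Delta\ge c\log(1+\underline\psi T)\min_{t<T}\|\nabla F(\theta_t)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S_k=S(b)$ for a small fixed $b<0$. We use Lemma~\ref{lem:geom} with $\omega=0$, so that $g_1>0$ and $g_2=0$.

The value $f_b(y^0)$ is within $O(b^2)$ of the unconstrained minimum $\log\det S(b)+6$. So if $|b|$ and $\delta_0\in(0,1)$ are small, any fit to a single data set with objective at most $f_b(y^0)+\delta_0$ has $\Sigma_k$ close to $S(0)$. By Lemma~\ref{lem:geom}(i), it lies in $\mathcal B$, possibly after a reflection of the factors. By \eqref{eq:growth}, its objective is at least $f_b(y^0)$. Hence $F_{\min}=Kf_b(y^0)$.

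It also follows that, on $\{F\le F_{\min}+\delta_0\}$, all $\det L_j$ have the same sign, and $\|y_k-y^0\|\le C\sqrt{\delta_0}$ when that sign is positive. Every start in this set satisfies R1--R2 with an absolute $M$. Shrink $\delta_0$ so that $\partial F/\partial\psi_i\ge g_1/2$ on this set for every private $i$.

Start from $y_k=y^0$, except that all increments equal $c_0K^{-1/2}$ and the private uniquenesses equal $K^{-2}$. Since $g_2=0$, we have $\Delta\le C(c_0^2+K^{-1})\le\delta_0$ for a small constant $c_0$ and large $K$. By Lemma~\ref{lem:step}(i), the private uniquenesses then satisfy $\psi_i(t)\le C/(t+1)$.

By Lemma~\ref{lem:step}(ii), one iteration changes each $L_j$ by $O(\sqrt{\delta_0})$. So the determinants stay positive, and the angles can be followed in time with $|\phi_j(t+1)-\phi_j(t)|\le C\|L_j(t+1)-L_j(t)\|$. We now bound the displacement by the decrease in $F$, as in the energy method of \citet{bronsard}. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:step}(ii),
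\begin{align*}
\sum_{j\ {\rm odd}}\{\phi_j(t)-\phi_j(0)\}^2
&\le\Big(\sum_{s<t}\frac1{s+1}\Big)\sum_{s<t}(s+1)\sum_{j\ {\rm odd}}\{\phi_j(s+1)-\phi_j(s)\}^2\\
&\le C\Delta\log(t+1).
\end{align*}

Let $\sigma(t)^2=\min_\phi\sum_{j\ {\rm odd}}(\phi_j(t)-\phi)^2$. Initially $\sigma(0)^2=c_0^2(K^2-1)/3$. Therefore $\sigma(t)\ge c_0K/4$ for all $t\le e^{cK^2}$. Summing increments and using \eqref{eq:growth}, we also have
\[
\sigma(t)^2\le CK^2\sum_k\|y_k(t)-y^0\|^2\le CK^2\{F(\theta_t)-F_{\min}\}.
\]
So $F(\theta_t)-F_{\min}\ge c$ for these $t$. By \eqref{eq:PL}, $\|\nabla F(\theta_t)\|\ge c_1/K$ for a constant $c_1\le1$. Take $K=\lfloor c_1/(2\epsilon)\rfloor$, and note that $\underline\psi=K^{-2}\ge\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
(i) Write $\psi_i=\sigma_i^2$ with $\sigma_i\in\mathbb R$. Under R2, $\|\Lambda_k\|$ and $|\sigma_i|$ are at most $\sqrt M$. The second derivative of the $k$th term of $F$ in a direction $(\dot\Lambda,\dot\sigma)$ is therefore at most $Cw_k\sum_{i\in V_k}(\|\dot\lambda_i\|^2+\dot\sigma_i^2)$. By R1, the Hessian of $F$ is at most $C'I$ on $\{F\le F(\theta_0)\}$. A gradient step of size $c\le1/C'$ stays in this set and decreases $F$ by at least $\frac c2\|\nabla F\|^2$.

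(ii) Use the notation in the proof of Lemma~\ref{lem:step}. If the floor is active for variable $i$, put $r_i'=\psi_{\rm fl}/\psi_i\in(r_i,1]$. In \eqref{eq:gain}, the term $r_i-1-\log r_i$ is then replaced by
\[
r_i-r_i/r_i'-\log r_i'\ \ge\ r_i'-1-\log r_i'\ \ge\ 0 .
\]
So $F$ still decreases. If $\psi_i\ge2\psi_{\rm fl}$, then $r_i'\le1/2$, and the new term is still at least $c(r_i-1)^2$. If $\psi_i<2\psi_{\rm fl}$, then $(\partial F/\partial\sqrt{\psi_i})^2\le C\psi_{\rm fl}$. Each iteration thus decreases $F$ by at least $c\,\psi_{\rm fl}(\|\nabla F\|^2-Cd\,\psi_{\rm fl})$, which proves the claim.
\end{proof}

\section{Lemmas}\label{app:lemmas}
Let $U_k=\Sigma_k^{-1}(\Sigma_k-S_k)\Sigma_k^{-1}$, and define
\[
u_i=\ave_i(U_k)_{ii},\qquad v_i^\top=\ave_i(U_k\Lambda_k)_{i\cdot},\qquad G_i=\ave_i\E_k[zz^\top].
\]
With $\bar w_i=\sum_{k:\,i\in V_k}w_k$, we have $\partial F/\partial\psi_i=\bar w_iu_i$ and $\partial F/\partial\lambda_i=2\bar w_iv_i$.

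\begin{lemma}[\sc One iteration]\label{lem:step}
Let $\Psi\succ0$ and $h_i=u_i+v_i^\top G_i^{-1}v_i$. Then
\begin{equation}\label{eq:update}
\lambda_i^+=\lambda_i-\psi_iG_i^{-1}v_i,\qquad \psi_i^+=\psi_i(1-\psi_ih_i).
\end{equation}
If R1 holds and all $S_k$ and $\Sigma_k$ have eigenvalues in $[1/M,M]$, then:
\begin{enumerate}
\item[(i)] $u_i\le1/\psi_i^+-1/\psi_i\le M$.
\item[(ii)] $F(\theta)-F(\theta^+)$ is at least $c\min_i\psi_i\,\|\nabla F(\theta)\|^2$ and at least $c\sum_i\|\lambda_i^+-\lambda_i\|^2/\psi_i$, where $c$ depends only on $M$.
\end{enumerate}
\end{lemma}

The first identity in \eqref{eq:update} expresses the freezing effect of \citet{petersen}. Its fixed-point form appears in the proof of Theorem~3.3 of \citet{vinci}.

\begin{proof}
Put $e=x-\Lambda_kz$. Given $x$, the means of $e$ and $z$ are $\Psi_k\Sigma_k^{-1}x$ and $\Lambda_k^\top\Sigma_k^{-1}x$, and their covariances do not depend on $S_k$. Comparing with the case $S_k=\Sigma_k$ gives
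\[
\E_k[ee^\top]=\Psi_k-\Psi_kU_k\Psi_k,\qquad \E_k[ez^\top]=-\Psi_kU_k\Lambda_k .
\]
Regressing $e_i$ on $z$ yields \eqref{eq:update}.

(i) Under $\E_k$, the precision matrix of $x$ given $z$ is $S_k^{-1}+\Gamma_kH_k^{-1}\Gamma_k^\top$. It equals $\Psi_k^{-1}$ when $S_k=\Sigma_k$. In general it therefore equals $S_k^{-1}-\Sigma_k^{-1}+\Psi_k^{-1}\preceq MI+\Psi_k^{-1}$. Hence $\E_k(x_i-\lambda^\top z)^2\ge(M+1/\psi_i)^{-1}$ for all $\lambda$, which is the upper bound. For the lower bound, $1/\psi_i^+-1/\psi_i=h_i/(1-\psi_ih_i)\ge h_i\ge u_i$.

(ii) Let $r_i=\psi_i^+/\psi_i$. The decrease in $F$ is at least the decrease in the EM surrogate \citep{dlr}, so
\begin{equation}\label{eq:gain}
F(\theta)-F(\theta^+)\ge\sum_i\bar w_i(-\psi_iu_i-\log r_i)
=\sum_i\bar w_i\{\psi_iv_i^\top G_i^{-1}v_i+r_i-1-\log r_i\}.
\end{equation}
Since $\E_k[zz^\top]=H_k+\Gamma_k^\top S_k\Gamma_k$ and $I=H_k+\Gamma_k^\top\Sigma_k\Gamma_k$, the eigenvalues of $G_i$ lie in $[M^{-2},M^2]$. The quantities $\psi_i,u_i,v_i,r_i$ are bounded in terms of $M$. Thus $r_i-1-\log r_i\ge c(r_i-1)^2$ and $\psi_i^2u_i^2\le2(r_i-1)^2+C\psi_i\|v_i\|^2$. The right side of \eqref{eq:gain} is therefore at least $c\sum_i\psi_i(\|v_i\|^2+\psi_iu_i^2)$, which implies both bounds.
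\end{proof}

\begin{lemma}[\sc Geometry near a twisted fit]\label{lem:geom}
There is a closed ball $\mathcal B$ around $y^0$ such that the following hold for all small $|b|$ and $\omega\ge0$.
\begin{enumerate}
\item[(i)] If a two-factor fit has $\Sigma_k$ close to $S(0)$, its three blocks $L_j$ have determinants of one sign. When the sign is positive, $\|y_k-y^0\|\le C\|\Sigma_k-S(0)\|$. On $\mathcal B$, the Hessian of $f_b$ lies between $cI$ and $CI$.
\item[(ii)] At $y^\omega$, the derivatives of $f_b$ in each private uniqueness and in each increment are, respectively,
\[
g_1=\frac{2\gamma^2(\gamma^2-\beta\cos2\omega)}{(1-\gamma^2)^2},\qquad
g_2=\frac{4\gamma^2\tan\omega}{1-\gamma^2}.
\]
All other first derivatives vanish. Moreover, $g_1>0$ if and only if $b<\tan^2\omega$.
\item[(iii)] Let $g_1>0$, $S_k=S(b)$, $\Psi\succeq0$, and $y_k\in\mathcal B$ for all $k$. Consider either the serial design with $m=K$ and $\omega=0$, or an $m$-periodic parameter whose increments average to $\omega$. Then $\mathcal E=\sum_{k=1}^m\{f_b(y_k)-f_b(y^\omega)\}$ satisfies
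\begin{align}
\mathcal E&\ge g_1\sum_{i\ {\rm private}}\psi_i+c\sum_{k=1}^m\|y_k-y^\omega\|^2,\label{eq:growth}\\
\|\nabla F\|^2&\ge c'\mathcal E/m^2,\label{eq:PL}
\end{align}
where $c$ is absolute and $c'>0$ depends only on $g_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j,j',j''$ be the three pairs of a data set, in any order. If the off-diagonal blocks $\Sigma_{jj'}=L_jL_{j'}^\top$ are invertible, then so are the loading blocks. As in \citet{anderson},
\begin{equation}\label{eq:AR}
L_jL_j^\top=\Sigma_{jj'}\,\Sigma_{j''j'}^{-1}\,\Sigma_{j''j}.
\end{equation}
This determines $P_j$ and $D_j$. Near $S(0)$ we have $\det\Sigma_{jj'}>0$, and $P_j^{-1}\Sigma_{jj'}P_{j'}^{-1}$ determines the increments. So $y\mapsto\Sigma(y)$ has a smooth left inverse near $y^0$, and its derivative is injective. The Hessian of $f_0$ at $y^0$ is the form $\tr\{(S(0)^{-1}\dot\Sigma)^2\}$, which is therefore positive definite. The Hessian bounds follow by continuity. The ball contains slightly negative uniquenesses, but $\Sigma(y)\succ0$ on it.

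(ii) Index the private pair by $0$ and the anchors by $\pm$, and put $A_\pm=L_\pm L_0^{-1}$ and $B_\pm=A_\pm-\frac12R(\pm a)$. When $D_0=0$, the anchors follow independent regressions on the private pair, so
\[
f_b=2\log\det P_0+\tr P_0^{-2}+\sum_\pm\Big[\log\det D_\pm+\tr\big\{D_\pm^{-1}\big(\tfrac34I+B_\pm B_\pm^\top\big)\big\}\Big].
\]
Let $J=R(\pi/2)$. At $y^\omega$,
\begin{equation}\label{eq:resid}
A_\pm=\gamma R(\pm(a+\omega)),\qquad B_\pm=\pm\tan\omega\,JA_\pm .
\end{equation}
Then $\frac34I+B_\pm B_\pm^\top=(1-\gamma^2)I$, so the derivatives in $D_\pm$ vanish. The first two terms of $f_b$ are stationary at $P_0=I$. A perturbation of $P_\pm$ or $P_0$ changes $A_\pm$ in a direction $PA_\pm$ or $A_\pm P$ with $P$ symmetric. These directions are orthogonal to $JA_\pm$ in the trace inner product, so the derivatives in $P_\pm$ and $P_0$ vanish. An increment changes $A_\pm$ in the direction $\pm JA_\pm$, which gives $g_2$.

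The derivatives in $D_0$ are the diagonal entries of the private block $U_{00}$ of $\Sigma^{-1}(\Sigma-S(b))\Sigma^{-1}$. The private block row of $\Sigma^{-1}$ is
\[
(1-\gamma^2)^{-1}\big(-A_-^\top,\ (1+\gamma^2)I,\ -A_+^\top\big).
\]
The matrix $\Sigma-S(b)$ has zero diagonal blocks, has $(\pm,0)$ blocks $B_\pm$, and has $(+,-)$ block $A_+A_-^\top-\beta R(2a)$. The matrices $A_\pm^\top B_\pm$ are antisymmetric and cancel against their transposes. What remains is
\[
(1-\gamma^2)^2U_{00}=2\gamma^4I-\beta\gamma^2\{R(2\omega)+R(-2\omega)\},
\]
which gives $g_1$. Finally, $\gamma^2>\beta\cos2\omega$ means $(1-b)\cos^2\omega>\cos2\omega$, that is, $b<\tan^2\omega$.

(iii) Expand each $f_b(y_k)$ around $y^\omega$ using (i) and (ii). The terms containing $g_2$ sum to zero, which proves \eqref{eq:growth}.

By convexity, $\mathcal E\le\sum_k\langle f_b'(y_k),y_k-y^\omega\rangle$. The right side is the derivative of $F$ along a curve on which $P_j$ and $D_j$ have velocities equal to their differences from the twisted values, and $\phi_j$ has velocity $\phi_j-\phi_0-j\omega$. In the coordinates $(\Lambda,\sqrt\psi)$, the squared speed of this curve is at most
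\[
Cm^2\sum_k\|y_k-y^\omega\|^2+\sum_{i\ {\rm private}}\psi_i\ \le\ m^2\mathcal E/c' .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:PL}.
\end{proof}

The next lemma says that a twist cannot unwind on a cycle. It is an analogue of the stability of twisted states in rings of coupled oscillators \citep{wiley}.

\begin{lemma}[\sc Trapping]\label{lem:trap}
There are absolute constants $c,C$ such that the following holds for small $\omega=\pi/p$ and $|b|$ with $g_1>0$. Suppose that an $m$-periodic run has $\|S_k-S(b)\|\le\rho$ and $\|y_k(t_0)-y^\omega\|\le\rho$ for all $k$, where $m\rho\le c$. Then
\[
\|y_k(t)-y^\omega\|\le C\sqrt{m\rho}\qquad\text{for all $k$ and all }t\ge t_0 .
\]
If all $S_k=S(b)$, then also $\|y_k(t)-y^\omega\|\le C\{1+(t-t_0)\min_i\psi_i(t_0)\}^{-c'/m^2}$, where $c'>0$ depends only on $g_1$.
\end{lemma}

\begin{proof}
By periodicity, the $2m$ increments in a period sum to $2m\omega$ modulo $2\pi$. At time $t_0$, their sum is within $2m\rho<\pi$ of $2m\omega$, so it equals $2m\omega$.

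With data $S(b)$, the parameter with all $y_k=y^\omega$ is a fixed point of \eqref{eq:update}. Indeed, the two terms $g_2$ cancel in each $\partial F/\partial\phi_j$, so Lemma~\ref{lem:geom}(ii) gives $v_i=0$ and $\psi_iu_i=0$ for all $i$. The map \eqref{eq:update} is smooth near this point. So if all $y_k$ and $S_k$ are within a small distance $r$ of $y^\omega$ and $S(b)$, one iteration changes each $P_j,D_j,\phi_j$ by $O(r)$. The new $y_k$ then lie in $\mathcal B$. The changes in $\phi_j$ are periodic in $j$, so the average increment remains $\omega$.

On $\mathcal B$, replacing $S_k$ by $S(b)$ changes a term of $F$ by $O(\rho)$. Since EM decreases $F$, the new iterate has $\mathcal E\le\mathcal E(t_0)+O(m\rho)=O(m\rho)$. By \eqref{eq:growth}, it is within $C\sqrt{m\rho}$ of $y^\omega$. This distance is small if $c$ is small, so the first claim follows by induction.

If $S_k=S(b)$, then Lemma~\ref{lem:step}(ii) and \eqref{eq:PL} give $\mathcal E(t+1)\le\{1-c'm^{-2}\min_i\psi_i(t)\}\mathcal E(t)$. The second claim follows from \eqref{eq:harmonic} and \eqref{eq:growth}.
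\end{proof}

The next lemma bounds the spread of a disturbance, in the spirit of \citet{lieb}. Here the distance covered is logarithmic in time.

\begin{lemma}[\sc Logarithmic propagation]\label{lem:local}
For every $\Omega\ge1$, there are $t_*,C_*,\delta_*>0$ with the following property. Let a run be $\Omega$-frozen from $t_0\ge t_*$. Consider a second run, marked by primes, on a finite or infinite serial design, and let $j_1<j_2$ be even. Suppose that:
\begin{enumerate}
\item[(a)] every data set that contains one of the pairs $j_1,\ldots,j_2$ has $S_k$ and $S_k'$ within $1/100$ of $S(0)$ and within $\rho$ of each other;
\item[(b)] at time $t_0$, $\|L_j-L_j'\|+\|D_j^{-1}-D_j'^{-1}\|\le\rho$ for $j_1\le j\le j_2$.
\end{enumerate}
Then, for all $t\ge t_0$ and $j_1\le j\le j_2$,
\[
\min\big\{\delta_*,\ \|L_j-L_j'\|+\|D_j-D_j'\|\big\}\le t^{C_*}\big(\rho+2^{-\min\{j-j_1,\,j_2-j\}}\big).
\]
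\end{lemma}

\begin{proof}
Let $\delta_*=1/(10\Omega)$. We may assume $\rho<\delta_*$. Constants depend only on $\Omega$, and $t_*$ is taken large. Put $Y_j=(tD_j)^{-1}$ for private pairs and $Y_j=D_j^{-1}$ for anchors. For an anchor, let
\[
e_j(t)=\min\{\delta_*,\ \|L_j-L_j'\|+\|Y_j-Y_j'\|\}.
\]
For a private pair, let $e_j(t)$ be the maximum of the same expression over the times $t_0,\ldots,t$. If $e_j(t)<\delta_*$, then $\|D_j-D_j'\|\le\|Y_j-Y_j'\|$. It thus suffices to bound $e_j(t)$.

Call a data set \emph{good} at time $t$ if its private pair $j$ has $e_j(t)<\delta_*$. It was then good at all earlier times. In both runs, $L_j$ has singular values in $[1/2,2]$, and $Y_j$ has diagonal entries in $[1/(2\Omega),2\Omega]$.

\medskip\noindent\emph{The E-step of a good data set.}
Let $\mathcal A$ be the compact convex set of anchor parameters with $\|\lambda_i\|\le4$ and $1/4\le\psi_i\le2$. For anchors in $\mathcal A$, the output $(\Gamma_k,H_k)$ of the E-step is smooth in all parameters, up to and including $D_j=0$. At $D_j=0$, the factors equal $L_j^{-1}$ times the private pair, so this output does not depend on the anchors. Since $\|D_j\|=O(1/t)$, the output is within $O(1/t)$ of its value at $D_j=0$, and its derivative in the anchor parameters is $O(1/t)$.

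\medskip\noindent\emph{The anchors of a good data set lie in $\mathcal A$.}
This holds at all times in the frozen run, and at time $t_0$ in the second run. Suppose that it holds at time $t$. Under $S(0)$, the private pair has covariance $I$, and each anchor variable has residual variance $3/4$ given the private pair. By (a) and the previous paragraph, $\E_k[zz^\top]\succeq I/5$, and each anchor variable has residual variance at least $1/2$ given $z$.

The M-step averages this data set with at most one other. Whatever the parameters of the other one, we get $\psi_i^+\ge1/4$ and $G_i\succeq I/10$. Also $\psi_i^++\lambda_i^{+\top}G_i\lambda_i^+=\ave_i\E_k[x_i^2]\le1.01$. Hence the anchors lie in $\mathcal A$ at time $t+1$. In particular, the untruncated difference between the runs at an anchor $l$ of a good data set is at most $Ce_l(t)$.

\medskip\noindent\emph{Recursions.}
For a private variable with $Y=1/(t\psi_i)$, the update \eqref{eq:update} reads
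\[
\lambda_i^+=\lambda_i-\frac{G_i^{-1}v_i}{tY},\qquad
Y^+=Y+\frac1{t+1}\Big(\frac{h_i}{1-\psi_ih_i}-Y\Big).
\]
On a good data set, $G_i^{-1}v_i$ and $h_i$ are bounded Lipschitz functions of its parameters and data, and $|\psi_ih_i|\le1/2$. Therefore, for odd $j$,
\begin{equation}\label{eq:slow}
e_j(t+1)\le e_j(t)+\frac Ct\{e_{j-1}(t)+e_j(t)+e_{j+1}(t)+\rho\}.
\end{equation}
If both data sets containing an anchor are good, its update is a Lipschitz function of their $(\Gamma_k,H_k,S_k)$. Therefore, for even $j$ with $j_1<j<j_2$,
\begin{equation}\label{eq:fast}
e_j(t+1)\le C\{e_{j-1}(t)+e_{j+1}(t)+\rho\}+\frac Ct\{e_{j-2}(t)+e_j(t)+e_{j+2}(t)\}.
\end{equation}
If a data set involved is not good, both inequalities hold trivially, because the right side is then at least $\delta_*$.

\medskip\noindent\emph{Solving the recursions.}
Put $\varpi_j=\rho+2^{-\min\{j-j_1,j_2-j\}}$. Adjacent weights differ by a factor of at most $2$, and $e_j\le\varpi_j$ at $j=j_1,j_2$. Let
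\[
X_t=\max\big\{1,\ \max_{j\ {\rm odd}}e_j(t)/\varpi_j\big\},\qquad \tilde X_t=\max_{j\ {\rm even}}e_j(t)/\varpi_j .
\]
By \eqref{eq:slow} and \eqref{eq:fast}, there is a constant $C_0\ge1$ with
\[
X_{t+1}\le X_t+\frac{C_0}t(X_t+\tilde X_t),\qquad \tilde X_{t+1}\le C_0X_t+\frac{C_0}t\tilde X_t .
\]
The sequence $X_t$ is nondecreasing, and $\tilde X_{t_0}\le X_{t_0}=1$. If $t_*\ge2C_0$, induction gives $\tilde X_t\le2C_0X_t$. Then $X_{t+1}\le(1+C/t)X_t$, so $X_t$ and $\tilde X_t$ are at most $t^{C_*}$.
\end{proof}

The last lemma is a boundary case of the one-factor convergence studied by \citet{dagan}, whose theorem excludes a zero uniqueness. We follow their strategy of classifying the possible limits.

\begin{lemma}[\sc Untwisted run]\label{lem:untwisted}
Consider the infinite design with data $S(0)$. Start from $L_j=\ell R(ja)$ and $D_j=\psi I$, where $\ell,\psi>0$ depend only on the parity of $j$. Then $y_k(t)\to y^0$.
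\end{lemma}

\begin{proof}
After pair $j$ is rotated by $R(-ja)$, all matrices in the E-step are Kronecker products with $I_2$. By symmetry, the two data sets containing an anchor contribute equally to its M-step. So the form of the start is preserved. The run reduces to one-factor EM for a single data set with covariance $s_0$, with loadings $\ell=(\ell_1,\ell_2,\ell_1)^\top$ and uniquenesses $(\psi_1,\psi_2,\psi_1)$.

Here $\ell^+=s_0\Gamma/\E[z^2]$ with $\Gamma=\Sigma^{-1}\ell=\Psi^{-1}\ell/(1+\ell^\top\Psi^{-1}\ell)$. Thus $\ell$ stays positive, and $\|\ell^+\|\ge c\|\ell\|$ on the compact sublevel set of the start. After one iteration, all $\psi_i\le1$. For small $\ell$ we have $\ell^+=(1+o(1))s_0\Psi^{-1}\ell$, and the columns of $s_0$ sum to at least $7/4$, so the sum of the entries of $\ell$ increases. Hence $\ell$ stays away from $0$.

By Theorem~\ref{thm:upper}, some limit point is stationary. There $U\ell=0$, $\psi_iU_{ii}=0$, and $\ell\ne0$. Since $\Sigma\succ0$, we have $\psi_1>0$, so $U_{11}=0$.

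Suppose that $\psi_2>0$. Then $U_{22}=0$, and $U\ell=0$ reads $U_{12}\ell_1=0$ and $U_{12}\ell_2+U_{13}\ell_1=0$. If $\ell_1=0$, then $\Sigma$ is diagonal and $U_{12}\neq0$, so $\ell_2=0$, which is excluded. If $\ell_1>0$, then $U=0$ and $\Sigma=s_0$, which forces $\psi_2=0$, a contradiction.

So $\psi_2=0$, and $\Sigma^{-1}\ell$ is a nonzero multiple of the second coordinate vector. The equation $U\ell=0$ then says that $\Sigma$ and $s_0$ have the same second column, so $\ell=(\frac12,1,\frac12)^\top$. Now $\Sigma-s_0=(\psi_1-\frac34)\diag(1,0,1)$, and $U_{11}=0$ gives $\psi_1=\frac34$. This limit point is the unique global minimizer with $\ell\ge0$. By monotonicity, the whole run converges to it.
\end{proof}

\section{Start Values}\label{app:start}
This appendix constructs the model of Theorem~\ref{thm:main} and computes its default start. Write $[j]\in\{0,1\}$ for the parity of $j$. Recall that $\kappa=a+\omega$, and recall the event $\mathcal G$ from Appendix~\ref{app:main}.

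\begin{lemma}[\sc A model with a twisted start]\label{lem:start}
For all small $\omega,b\ge0$ and all large $K$, there is a two-factor model on the serial design with the following properties. The blocks $L_j^*$ have singular values in $[c,C]$, and the uniquenesses lie in $[cb,C]$. After each variable is divided by its population standard deviation:
\begin{enumerate}
\item[(i)] The model agrees with \eqref{eq:standard} for $2\le j\le2K-2$.
\item[(ii)] On $\mathcal G$, with $1/n_1\le\xi\le K^{-4}$, the default start computed in the original units becomes
\begin{equation}\label{eq:start}
KL_j=\bar L_{[j]}R(j\kappa)A_K+O(K^3\xi),\qquad KD_j=\bar D_{[j]}+O(\xi)
\end{equation}
for $2\le j\le2K-2$, up to an orthogonal transformation of the factors.
\end{enumerate}
Here $\bar D_0=2I$, $\bar D_1=I$, and $A_K$ is nonrandom with $A_K\to I$ as $K\to\infty$. The matrices $\bar L_0,\bar L_1$ do not depend on $K$, are continuous in $(\omega,b)$, and are positive multiples of $I$ at $\omega=b=0$.
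\end{lemma}

\begin{proof}
\emph{A rotation built from positive definite steps.}
Let $\vartheta=-2\kappa=\pi/4-2\omega$. Let $\eta\ge1$ solve $\eta+\eta^{-1}=2\cot\vartheta$, and put $E=\diag(\eta,1)$. The matrix
\[
N=R(-2a)\,E\,R(2\kappa)\,E^{-1}=\frac1{\sqrt2}
\begin{pmatrix}\cos\vartheta+\eta^{-1}\sin\vartheta&\eta\sin\vartheta-\cos\vartheta\\
\cos\vartheta-\eta^{-1}\sin\vartheta&\cos\vartheta+\eta\sin\vartheta\end{pmatrix}
\]
is symmetric by the choice of $\eta$, and it tends to $I$ as $\omega\to0$. Define
\[
Q_k=R((2k-1)a),\qquad B_k=Q_k^\top E\,R((2k-1)\kappa),\qquad N_k=B_{k+1}B_k^{-1}=Q_k^\top NQ_k .
\]
We also have $N_{k-1}^{-1}=Q_k^\top R(2a)ER(-2\kappa)E^{-1}Q_k$. The middle product is the conjugate of $N$ by $\diag(1,-1)$. Hence $Q_k(N_k+N_{k-1}^{-1})Q_k^\top$ is diagonal and does not depend on $k$.

\medskip\noindent\emph{The model.}
Let $\tau=\beta/(2+2\beta)$ and $\tau'=\beta/(3+\beta)$. Put
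\begin{gather*}
\Pi_k=(1-2\tau)I-\tau(N_k+N_{k-1}^{-1})\qquad(1<k<K),\\
\Pi_1=(1-\tau-\tau')I-\tau N_1,\qquad \Pi_K=(1-\tau-\tau')I-\tau N_{K-1}^{-1}.
\end{gather*}
At $b=0$ we have $\tau=1/10$ and $\tau'=1/13$. So for small $\omega,b$, all these matrices have eigenvalues in $[1/2,1]$. Write $\Pi_k=O_k^\top\diag(\mu_{k1},\mu_{k2})O_k$ with $O_k$ a rotation, taking $O_k=Q_k$ for $1<k<K$. Let $\Upsilon_k$ be diagonal with entries $2\{\mu_{kl}/(1-b+b\mu_{kl})\}^{1/2}$ for $l=1,2$. The model is
\begin{gather*}
L^*_{2k-1}=\sqrt{1-b}\,\Upsilon_kO_k,\qquad D^*_{2k-1}=b\Upsilon_k^2,\\
L_j^*=\sqrt\beta\,R(ja),\qquad D_j^*=(1-\beta)I\qquad(j\text{ even}).
\end{gather*}
The stated bounds and (i) are immediate. The choice of $\Upsilon_k$ gives
\[
L_{2k-1}^{*\top}(4I-D_{2k-1}^*)^{-1}L^*_{2k-1}=\Pi_k .
\]

\medskip\noindent\emph{The leading eigenspace.}
Let $\mathbf T$ be the sum of the matrices $\Sigma_k^*$, each padded with zeros to size $d\times d$. Then $\mathbf T=\Xi+\mathbf L\mathbf L^\top$. Here $\Xi=\diag(\bar w_i\psi_i^*)\preceq2I$, and $\mathbf L$ is the $d\times2K$ matrix whose $k$th block column is $\Lambda_k^*$ padded with zeros. Put $\mathbf H=(4I-\Xi)^{-1/2}\mathbf L$. For $x=(x_1,\ldots,x_K)\in\mathbb R^{2K}$,
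\begin{align*}
\|x\|^2-\|\mathbf Hx\|^2
&=\sum_kx_k^\top(I-\Pi_k)x_k-\tau\sum_{k<K}\|x_k+x_{k+1}\|^2-\tau'(\|x_1\|^2+\|x_K\|^2)\\
&=\tau\sum_{k<K}(x_{k+1}-N_kx_k)^\top N_k^{-1}(x_{k+1}-N_kx_k).
\end{align*}
With $x_k=B_kz_k$, the last sum is comparable to $\sum_{k<K}\|z_{k+1}-z_k\|^2$, which is at least $K^{-2}\sum_k\|z_k-z_1\|^2$. So $\mathbf H$ has two singular values equal to $1$, and the squares of the others are at most $1-cK^{-2}$. Since
\[
4I-\mathbf T=(4I-\Xi)^{1/2}(I-\mathbf H\mathbf H^\top)(4I-\Xi)^{1/2},
\]
the largest eigenvalue of $\mathbf T$ is $4$, with multiplicity two, and the next is at most $4-cK^{-2}$.

The leading eigenspace is spanned by the columns of $W=(4I-\Xi)^{-1}\mathbf LB$, where $B$ stacks $B_1,\ldots,B_K$. All $2\times2$ blocks of $W$ are bounded. For $2\le j\le2K-2$, block $j$ equals $E_{[j]}R(j\kappa)$, where
\[
E_0=\frac{\sqrt\beta}{2+2\beta}\{R(a)ER(-\kappa)+R(-a)ER(\kappa)\},\qquad
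E_1=\sqrt{1-b}\,(4I-b\Upsilon_2^2)^{-1}\Upsilon_2E .
\]
Both are positive multiples of $I$ at $\omega=b=0$. Conjugation by $R(2\kappa)$ rotates the plane of traceless symmetric matrices by the angle $4\kappa$, which is close to $-\pi/2$. The traceless parts therefore have bounded partial sums, and
\[
W^\top W=\nu KI+O(1),\qquad \nu=\tfrac12\tr(E_0^\top E_0+E_1^\top E_1).
\]
Put $A_K=\{W^\top W/(\nu K)\}^{-1/2}$, so that $A_K\to I$.

\medskip\noindent\emph{The start.}
After centering, the filled entries of the data matrix are zero. Each variable lies in at most two data sets, so on $\mathcal G$ we have $\|K\tilde\Sigma-\mathbf T\|=O(\xi)$. This gives the claim about $D_j$, and shows that the two leading eigenvalues of $K\tilde\Sigma$ are $4+O(\xi)$.

We use the Davis--Kahan theorem in the form of \citet[Theorem~2]{yu}. It states that orthonormal bases of the leading two-dimensional eigenspaces of symmetric matrices $\mathbf T$ and $\mathbf T'$ can be aligned by an orthogonal matrix to within $4\|\mathbf T'-\mathbf T\|$ divided by the gap between the second and third eigenvalues of $\mathbf T$. Here this bound is $O(K^2\xi)$. Up to an orthogonal transformation, the initial loading matrix therefore satisfies
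\[
K\Lambda=2\sqrt K\,W(W^\top W)^{-1/2}+O(K^{5/2}\xi)=2\nu^{-1/2}WA_K+O(K^{5/2}\xi).
\]
Standardizing gives \eqref{eq:start}, with $\bar L_0=2\nu^{-1/2}E_0$ and $\bar L_1=2\nu^{-1/2}\Upsilon_2^{-1}E_1$.
\end{proof}

\end{document}
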